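# LOCAL GREEDY APPROXIMATION HAS NO RATE AT THE QUERY POINT

Claude

*Autonomous unpublished manuscript*

Jones's local greedy algorithm for projection pursuit is evaluated at the point to which it is localized. For Gaussian predictors in any dimension $d\ge2$, its worst-case mean error at a random query does not tend to zero. Its worst-case error in a ball about the query stays above a constant for a number of steps exponential in $d$. For the nonlocal algorithm both errors are $O(n^{-1/2})$, uniformly in $d$. The local algorithm is also solved exactly for a radial quadratic, and irrelevant predictors are shown to make its prediction independent of the query in the limit.

*Key words and phrases.* Greedy approximation, local learning, projection pursuit, selection bias.

**1. Introduction.** A local learning method waits for a query $z$ and then fits a model meant to be good near $z$. In high dimension a ball about $z$ contains almost no data. Jones [8] therefore proposed to build a ridge expansion greedily, judging a term in direction $a$ by a norm with weight $1$ on the slab $|a\cdot(x-z)|<\varepsilon$ and weight $w<1$ elsewhere. He proved that the $n$-step fit $f_n^z$ converges to the target $f$ at rate $n^{-1/2}$ in $L_2(P)$, where $P$ is the predictor distribution.

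That theorem measures the error at a test point independent of the query. The user, however, evaluates the fit at the query or close to it. So we ask: if $Z$ is drawn from $P$, how large is
$$f_n^Z(Z)-f(Z)\,?$$
Without localization this error is $O(n^{-1/2})$ in mean square, and one would expect localization to help.

A special case shows otherwise. Let $P$ be standard normal on $\mathbf R^d$ and let $f(x)=|x|^2/d-1$. At a typical query $f$ is of order $d^{-1/2}$, so even the initial fit $0$ is good. We shall find a constant $t_*>3/2$ such that the local algorithm predicts exactly $n(t_*^2-1)/d$ for about the first $d/t_*^2$ steps. The error at the query grows linearly and passes $1/2$, while the error in $L_2(P)$ decreases throughout.

This is Theorem 1. Theorem 2 shows that, with many irrelevant predictors, the local algorithm behaves like an algorithm which is never told the query. Theorem 3 answers the question in general: there is no rate at the query, uniform over the convex hull of the bounded ridge functions, even for $d=2$. In the $\varepsilon$-ball a rate exists, but it takes at least $e^{cd}$ steps to set in. Localization thus brings back the curse of dimensionality which ordinary greedy approximation avoids. Readers who know [8] may go directly to Section 3.

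**2. Previous work on greedy algorithms and query-dependent fitting.** Projection pursuit regression is due to Friedman and Stuetzle [6]. Suppose $f$ is in the closed convex hull of ridge functions of $L_2(P)$ norm at most $B$. The relaxed greedy algorithm of [7], which we call nonlocal, satisfies
$$\|f-f_n\|\le 2Bn^{-1/2}.\tag{1}$$
See [1] for the application to neural networks and [2] for wider classes of targets and for sampling. For the local algorithm the proof in [8], with exact minimization, gives for every $z$
$$\|f-f_n^z\|\le \sqrt5\,Bw^{-1}n^{-1/2}.\tag{2}$$

EXAMPLE 1. Let $P$ be standard normal and $f(x)=|x|^2/d-1$. Then $B=\sqrt2$. For both algorithms the $L_2(P)$ error never exceeds $\|f\|=(2/d)^{1/2}$.

EXAMPLE 2. With the same $P$, let $f(x)=\sum_{i\le k}\lambda_i(x_i^2-1)$, where $\lambda_1\ge\dots\ge\lambda_k>0$ and $\sum\lambda_i=1$. Again $B=\sqrt2$, and the $d-k$ irrelevant predictors do not enter (1) or (2).

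Query-dependent fitting was advocated by Bottou and Vapnik [4]. Guarantees at a query are known for other procedures, such as local minimax estimators [9] and greedy selection of coordinate bandwidths [10]. In the negative direction, greedy trees can fail to attain polynomial rates in the uniform norm [5]. There one fit is poor at exceptional points, whereas here the failure is at a random point and occurs without sampling. We know of no earlier analysis of $f_n^Z(Z)$.

Two familiar ideas lie behind our proofs. The first is that in high dimension a projection can be chosen to put a few given points almost anywhere; see Bickel, Kur and Nadler [3]. The second is that a selected quantity is biased when the selection depends on its value; see Russo and Zou [11]. The work here is to follow Jones's algorithm through many steps with all directions, all ridge profiles and both relaxation parameters available to it.

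**3. The algorithm and its value at the query.** From now on $P$ is standard normal on $\mathbf R^d$, $d\ge2$, and $X,Z$ have law $P$. The univariate normal density is $\phi$. Targets are continuous and of polynomial growth. We fix any $0<w<1$ and $\varepsilon>0$. Constants, including those in $O(\cdot)$, depend only on $w$ and $\varepsilon$.

For a unit vector $a$ let
$$E_ah(x)=E\,h\big(X+(a\cdot x-a\cdot X)a\big),\qquad Q_a=I-E_a .$$
Thus $E_a$ is conditional expectation given $a\cdot X$, defined at every point.

A *step* is a quadruple $(a,t,\alpha,\beta)$ with $t\in[-\infty,\infty]$ and $\alpha,\beta\in[0,1]$. Its slab is $S=\{x:|a\cdot x-t|<\varepsilon\}$. Put $\gamma=\alpha$, $W=1$ on $S$ and $\gamma=\beta$, $W=w$ off $S$, and write $\langle h\rangle=E[Wh]/EW$. Then $w\|h\|^2\le\langle h^2\rangle\le\|h\|^2/w$.

Starting from $f_0=0$, each step multiplies the current fit by $1-\gamma$ and adds the best ridge function in direction $a$. With $e_j=f-f_j$, this gives
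$$f_j=E_af+(1-\gamma)Q_af_{j-1},\qquad e_j=Q_a(e_{j-1}+\gamma f_{j-1}).\tag{3}$$
Jones's criterion is the ratio $R=\langle e_j^2\rangle/\langle e_{j-1}^2\rangle=1-\Gamma/\langle e_{j-1}^2\rangle$, where
$$\Gamma=\langle(E_ae_{j-1})^2\rangle-2\langle\gamma\,Q_ae_{j-1}\,Q_af_{j-1}\rangle-\langle\gamma^2(Q_af_{j-1})^2\rangle.\tag{4}$$

A *local run* at $z$ is a sequence of steps, each minimizing $R$ subject to $t=a\cdot z$. This is the algorithm of [8] for its Example 1, with exact minimization. As in the criterion (RLS) of [8], the added ridge function need not vanish where $\gamma=0$. Ties may be broken in any way. A *free run* is defined in the same manner without the constraint on $t$, and so involves no query.

The *value* of a run with finite centers $t_j$ is defined by $v_0=0$ and
$$v_j=(1-\alpha_j)v_{j-1}+E\big[f-(1-\alpha_j)f_{j-1}\mid a_j\cdot X=t_j\big].\tag{5}$$
For a local run, $v_n=f_n^z(z)$.

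Let $\zeta$ be uniform on the ball $|x|<\varepsilon$ and independent of $Z$. The density of $X+y$ with respect to $P$ has norm $e^{|y|^2/2}$. Hence for any $h$ which does not depend on $Z$,
$$E|h(Z+\zeta)|\le e^{\varepsilon^2/2}\|h\|.\tag{6}$$
By (1) and (6), the nonlocal algorithm has mean error $O(Bn^{-1/2})$ both at the query and in the ball about it, uniformly in $d$.

The local algorithm has two sources of error which the nonlocal one lacks. A typical query has length about $\sqrt d$, so tilting $a$ by $O(d^{-1/2})$ moves the slab to wherever the new term is large, and the term is then evaluated there. Even without tilting, the terms chosen first are those which are large near the query, and their values need not cancel. Sections 4 and 5 make these two effects precise.

**4. Quadratic targets and irrelevant predictors.** The first lemma shows in particular that the minima defining a run exist. The *faces* of a slab are its two bounding hyperplanes.

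LEMMA 1. *Let the parameters of $n$ steps converge. Then the fits $f_n$ obey a common polynomial bound, and they converge along any convergent sequence of points whose limit lies on no face of a limiting slab. Their conditional means on converging hyperplanes converge, unless the limiting hyperplane is such a face. The ratio $R$ of the $n$th step converges if the limit of $e_{n-1}$ is nonzero.*

PROOF. Use induction on $n$ and (3). A hyperplane which is not a face meets the faces in a null subset of itself, so the statement on conditional means follows from the pointwise statement by dominated convergence. A hyperplane through a point lying on no face is not a face, which gives the pointwise statement at the next step. Dominated convergence also handles $R$. □

Let $H(s)=s^2-1$, and let $\Lambda(t)=\langle H(a\cdot X)^2\rangle$ for a step with center $t$.

LEMMA 2. *The maximum $\Lambda_*$ of $\Lambda$ exceeds $2$. It is attained at exactly two points $\pm t_*$, and $t_*>\varepsilon+(1+\sqrt2)^{1/2}$.*

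PROOF. Since $\int H^2\phi=2$, we have $\Lambda(\pm\infty)=2$ and $\Lambda(t)>2$ for large finite $t$. Put $\omega=(H^2-\Lambda_*)\phi$. Then
$$(\Lambda(t)-\Lambda_*)EW=w(2-\Lambda_*)+(1-w)\int_{t-\varepsilon}^{t+\varepsilon}\omega .$$
So a maximizer $t\ge0$ of the even function $\Lambda$ maximizes the last integral and makes it positive.

Let $s_0=(1+\Lambda_*^{1/2})^{1/2}$. The function $\omega$ is negative for $|s|<s_0$ and positive for $|s|>s_0$, and $\int\omega<0$. Therefore $t+\varepsilon>s_0$ and $t-\varepsilon>-s_0$. Stationarity gives $\omega(t-\varepsilon)=\omega(t+\varepsilon)>0$, so $t-\varepsilon>s_0$. On $(s_0,\infty)$ the derivative $\omega'=s\phi\,(\Lambda_*+4H-H^2)$ changes sign once, so the stationarity equation has only one such solution. □

For a symmetric matrix $A$ write $q_A(x)=x\cdot Ax-\operatorname{tr}A$.

LEMMA 3. *Suppose $e_{j-1}=q_A$ and $f_{j-1}=q_U$, where $A,U$ are positive semidefinite, $AU=0$ and $A$ has rank at least $2$. Let $\lambda$ be the largest eigenvalue of $A$. A step minimizes $R$ among all steps if and only if*
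$$Aa=\lambda a,\qquad t=\pm t_*,\qquad \alpha U=\beta U=0 .$$
*For such a step, $f_j=f_{j-1}+\lambda H(a\cdot x)$.*

PROOF. Put $m_A=a\cdot Aa$ and $b_A=Aa-m_Aa$, and let $A'$ be the compression of $A$ to $a^\perp$. Use the same notation for $U$. Given $a\cdot X=s$, the mean of $q_A$ is $m_AH(s)$, and for any two symmetric matrices
$$\operatorname{Cov}(q_A,q_U\mid s)=4s^2\,b_A\cdot b_U+2\operatorname{tr}A'U'.\tag{7}$$
By (3), (7) and eigenvalue interlacing,
$$E[e_j^2\mid s]\ge2\operatorname{tr}(A'+\gamma U')^2\ge2\operatorname{tr}(A')^2\ge D,$$
where $D=2(\operatorname{tr}A^2-\lambda^2)>0$. Equality holds for the steps listed in the lemma. Since $R=\langle e_j^2\rangle/(\langle e_j^2\rangle+\Gamma)$, it remains to show that $\Gamma\le\lambda^2\Lambda_*$, with equality exactly for those steps.

Because $AU=0$, the covariance (7) equals $-(4s^2-2)m_Am_U$. Hence $\Gamma=m_A^2\Lambda(t)+\langle\Delta\rangle$, where
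$$\Delta(s)=2\gamma(4s^2-2)m_Am_U-\gamma^2\operatorname{Var}(q_U\mid s).$$
Let $p$ be the squared length of the projection of $a$ on the range of $A$, so that $m_A\le\lambda p$. We claim that
$$\Delta(s)\le\lambda^2(1-p^2)\,\frac{H(s)^2+2}{2}.\tag{8}$$
We may assume $2s^2>1$ and $m_Am_U>0$, since otherwise $\Delta\le0$. Then $0<p<1$. Write $a=\sqrt p\,u+\sqrt q\,v$, where $q=1-p$ and $u,v$ are unit vectors in the range and the kernel of $A$. Put $\nu=v\cdot Uv$, so that $m_U=q\nu$. Testing $b_U$ and $U'$ on the unit vector $\sqrt q\,u-\sqrt p\,v$ gives $\operatorname{Var}(q_U\mid s)\ge\nu^2(4s^2pq+2p^2)$. Maximizing over $\gamma$ and using $1-p^2=q(2p+q)$, we get
$$\frac{\Delta(s)}{\lambda^2(1-p^2)}\le\frac{2(2s^2-1)^2}{4s^2+1+2s^2q/p+2p/q}\le\frac{2(2s^2-1)^2}{(2|s|+1)^2}.$$

For $s\ge0$ we have $6(2s^2-1)\le(2s+1)(2s^2+1)$. Indeed the difference is
$$4s^3-10s^2+2s+7=(2s-3)^2(s+\tfrac12)+\tfrac52-s,$$
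where the left side is positive for $s\ge5/2$ and the right side for $s\le5/2$. So the last bound is at most $(2H+3)^2/18\le(H^2+2)/2$, which proves (8).

If $p<1$, then (8) and $\Lambda_*>2$ give
$$\Gamma\le\lambda^2\Big(p^2\Lambda(t)+(1-p^2)\frac{\Lambda(t)+2}{2}\Big)<\lambda^2\Lambda_*.$$
If $p=1$, then $Ua=0$ and $\Gamma=m_A^2\Lambda(t)-2\langle\gamma^2\rangle\operatorname{tr}U^2$. Lemma 2 completes the proof. □

THEOREM 1. *Let $f(x)=|x|^2/d-1$ and $n\le\min(|z|^2/t_*^2,\,d-1)$. In every local run at $z$ the directions $a_1,\dots,a_n$ are orthonormal, $a_j\cdot z=\pm t_*$, and*
$$f_n^z(x)=\frac1d\sum_{j\le n}H(a_j\cdot x),\qquad f_n^z(z)=\frac nd\,(t_*^2-1).$$

PROOF. Suppose this holds after $n-1$ steps. Lemma 3 applies, with $dA$ the projection onto the orthogonal complement of $a_1,\dots,a_{n-1}$. That space has dimension at least $2$, and the component of $z$ in it has squared length $|z|^2-(n-1)t_*^2\ge t_*^2$. So it contains a unit vector with $a\cdot z=t_*$. The unconstrained minimum of $R$ is therefore attained subject to $t=a\cdot z$, and Lemma 3 describes all minimizers. □

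EXAMPLE 1. (Cont.) Fix $0<\theta<1$, take $n=\lfloor\theta d/t_*^2\rfloor$ and let $d\to\infty$. Then $f_n^Z-f$ tends in probability to $\theta(1-t_*^{-2})$, uniformly on the $\varepsilon$-ball about $Z$. By Lemma 2, $1-t_*^{-2}>2-\sqrt2$, however close $w$ is to $1$.

In Example 1 all directions fit equally well. The next result needs no such symmetry. Let $f$ depend only on the first $k$ coordinates, and consider its free runs of $n$ steps in $\mathbf R^\ell$, $\ell=k+n+1$. Call $f$ *$n$-regular* if in every such run the residuals $e_0,\dots,e_{n-1}$ are nonzero, the centers are finite, and no hyperplane $a_j\cdot x=t_j$ is a face of an earlier slab. Let $\mathcal V_n$ be the set of values (5) of these runs.

THEOREM 2. *Let $f$ be $n$-regular. Take any sequence of dimensions $d\ge\ell$, queries $z=(z',z'')\in\mathbf R^k\times\mathbf R^{d-k}$ with $|z''|/(1+|z'|)\to\infty$, and local runs at these queries. Then the distance from $f_n^z(z)$ to $\mathcal V_n$ tends to zero. In particular, if all free runs have the same value $v_n$, then $f_n^Z(Z)$ tends in probability to the constant $v_n$ as $d\to\infty$.*

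PROOF. By an orthogonal map of the last $d-k$ coordinates, we may put $a_1,\dots,a_n$ in $\mathbf R^\ell$ and $z''$ along its last basis vector $u$. We then have local runs in $\mathbf R^\ell$ with $|z|\to\infty$ and $z/|z|\to u$. Take any subsequence along which all parameters converge. We show by induction that the limit is a free run.

Suppose its first $j-1$ steps form one. Their centers are finite, so their directions are orthogonal to $u$. Thus $f$ and the limiting $f_{j-1}$ depend only on the projection onto a subspace $V\perp u$ of dimension at most $\ell-2$.

Let $(a,t,\alpha,\beta)$ be an optimal free step from this state. Its center is finite by regularity. An orthogonal map fixing $V$ pointwise does not change $R$, so we may assume $a\perp u$. Since $t/|z|\to0$, there are unit vectors $\tilde a\to a$ with $\tilde a\cdot z=t$. The $j$th local step does at least as well as $(\tilde a,t,\alpha,\beta)$, so by Lemma 1 its limit is an optimal free step.

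Finally, Lemma 1 and regularity allow us to pass to the limit in (5). □

EXAMPLE 2. (Cont.) For $n<k$, Lemma 3 shows that every free run uses orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$ and centers $\pm t_*$. So $f$ is $n$-regular, and as $d\to\infty$,
$$f_n^Z(Z)\longrightarrow(t_*^2-1)(\lambda_1+\dots+\lambda_n)\quad\text{in probability.}$$
The limit does not depend on the relevant coordinates of the query. Since $Ef=0$, its mean squared error increases with each of these steps.

**5. The absence of a rate.** We now construct targets for which the failure occurs at an arbitrarily late step. Let
$$g(\theta)=\tfrac23\cos\theta+\tfrac13\cos2\theta .$$
Its mean square is $\mu=5/18$. On $[0,\pi]$ it decreases from $1$ to $-1/2$ and then increases to $-1/3$. Since $\mu>1/4$, the set where $g^2\ge\mu$ is a single arc $[-\eta,\eta]$. So the odd periodic antiderivative $G$ of $g^2-\mu$ attains its maximum only at $\eta$ and its minimum only at $-\eta$.

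For a frequency $L$, let $\Psi(t)=\langle g(L\,a\cdot X)^2\rangle$ for a step with center $t$.

LEMMA 4. *There are positive constants $c_1,T$ and $\kappa\le1/2$ with the following property. For every sufficiently large $L$ with $L\varepsilon\equiv\eta \pmod{2\pi}$ there is a level $\Psi_0>\mu$ such that*

(i) *$\Psi(t)\ge\Psi_0$ implies $|t|\le T$ and $g(Lt)\ge3/4$;*

(ii) *the set where $\Psi\ge\Psi_0+c_1/L$ has standard normal measure at least $2\kappa$.*

PROOF. Two integrations by parts give $L(\Psi(t)-\mu)=\psi(t,Lt)+O(1/L)$ uniformly in $t$, where
$$\psi(t,\theta)=(1-w)\,\frac{G(\theta+\eta)\phi(t+\varepsilon)-G(\theta-\eta)\phi(t-\varepsilon)}{EW}.$$
This continuous function on the cylinder tends to zero as $|t|\to\infty$. Its maximum $\psi_*$ is positive and is attained only where $\theta=0$. Choose $c_1<\psi_*/4$ and $T$ so that $\psi\ge\psi_*-4c_1$ forces $|t|\le T$ and $g(\theta)\ge3/4$. Then (i) holds with $\Psi_0=\mu+(\psi_*-3c_1)/L$.

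The set $\{\psi>\psi_*-c_1\}$ contains a rectangle. As $L\to\infty$, the pair $(X_1,LX_1\bmod2\pi)$ converges in law to an independent normal and uniform pair. This gives (ii). □

We call such frequencies $L$ *admissible*. Let $\Omega$ denote the slab of a step or its complement, and let $u$ be the squared distance from a vector $\xi$ to the line $\mathbf Ra$. We shall use repeatedly that
$$E_a\cos(\xi\cdot x)=e^{-u/2}\cos\big((a\cdot\xi)(a\cdot x)\big),\qquad |E[1_\Omega\cos(\xi\cdot X)]|\le C/|\xi|,\tag{9}$$
and likewise for sines. The inequality follows from the identity by an integration by parts.

Let $b_0,\dots,b_N$ be unit vectors and $0<\sigma\le1$. For an index set $I$ with one or two elements put
$$\Xi_I=\Big\{\sum_{i\in I}k_ib_i:\ k_i\in\{\pm1,\pm2\}\Big\}.$$
Say that $a$ is *near* $I$ if the line $\mathbf Ra$ is at distance less than $\sigma$ from $\Xi_I$. The vectors are *$\sigma$-separated* if no $a$ is near two different sets. In that case every element of every $\Xi_I$ has length at least $\sigma$, and the angle between two of the $b_i$ has sine at least $\sigma$.

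With a second frequency $M$, define $g_i(x)=g(L\,b_i\cdot x)$, $\pi_i(x)=\cos(M\,b_i\cdot x)$ and
$$y_0=N\pi_0,\qquad y_i=g_i+\tfrac14\pi_i\quad(i\ge1),\qquad f=\sum_{i=0}^Ny_i .\tag{10}$$
The terms $g_i$ produce the bias. The terms $\pi_i$ prevent tilting, and the large term $y_0$ keeps $\alpha$ and $\beta$ negligible. Call $z$ *good* if $\Psi(b_i\cdot z)\ge\Psi_0+c_1/L$ for at least $n$ indices $i\ge1$.

LEMMA 5. *Let $N$ exceed a suitable constant and let $1\le n\le N/2$. Let the $b_i$ be $\sigma$-separated, and let $L$ be admissible with*
$$\sigma^2L^2\ge20\log(NL).\tag{11}$$
*Given $K$, the following holds for all large $M$. Every local run at a good query with $|z|\le K$ satisfies*
$$\Big|f_n^z(x)-\sum_{i\in J}y_i(x)\Big|\le1\qquad\text{for }|x-z|<\varepsilon,$$
*where $J$ consists of $0$ and $n-1$ other indices, each with $g_i(z)\ge3/4$.*

PROOF. It suffices to take any sequence $M\to\infty$, with such queries and runs, and to prove the conclusion along a subsequence. So we may assume that the queries and all step parameters converge. The symbol $o(1)$ refers to this sequence. Put $\delta=(NL)^{-10}$, so that $e^{-\sigma^2L^2/2}\le\delta$. Let $u_i$ be the squared distance from $Mb_i$ to $\mathbf Ra$. By (9),
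$$\langle(E_a\pi_i)^2\rangle=\tfrac12e^{-u_i}+o(1),\qquad\langle(Q_a\pi_i)^2\rangle=\tfrac12(1-e^{-u_i})+o(1),\tag{12}$$
and any sum of distinct $y_i$ with $i\ge1$ has norm $O(\sqrt N)$.

Call a sequence of functions *$J$-modulated* if it equals $h+\sum_{i\in J}h_i\pi_i$ up to $o(1)$ in norm, with $h,h_i\in L_2(P)$ independent of $M$. If $a\to b_j$ and $j\notin J$, then $E_a$ sends such a sequence to $E_{b_j}h+o(1)$. This follows from (9) when $h$ and the $h_i$ are trigonometric sums, and in general by density.

We prove by induction on $k\le n$ that $f_k$ is $J$-modulated and
$$f_k=\sum_{i\in J}y_i+r_k,\qquad\|r_k\|\le N^3\delta,$$
where $J$ consists of $0$ and $k-1$ indices with $\Psi(b_i\cdot z)\ge\Psi_0$. In treating step $k$, we let $J$ be the set obtained after $k-1$ steps, empty if $k=1$. Write $\bar f=\sum_{i\in J}y_i$ and $\bar e=f-\bar f$.

*The choice of index.* At the first step $\langle f^2\rangle$ is of order $N^2$, and
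$$\langle e_1^2\rangle^{1/2}=N\big((1-e^{-u_0})/2\big)^{1/2}+O(\sqrt N).$$
Comparison with $a=b_0$ shows that $u_0\le1$. We set $j=0$.

Now let $k\ge2$, and let $m\ge N/2$ be the number of indices outside $J$. We record what (9) gives for an arbitrary step. If $a$ is not near $\{i\}$, then $|E_ag_i|$, $|E_a\pi_i|$ and $|E_a(g_i^2-\mu)|$ are at most $\delta$. If $a$ is not near $\{i,l\}$, $i\ne l$, then $|E_a(g_ig_l)|\le\delta$. In all cases the integrals over $\Omega$ of $g_i^2-\mu$ and of $g_ig_l$ are $O(1/L)$ and $O(1/(\sigma L))$ respectively. Those of $\pi_i^2-\frac12$, of $\pi_i\pi_l$ and of any product of a $g$ with a $\pi$ are $o(1)$.

Consequently, if $a$ is near $\{j\}$ with $j\notin J$, then for large $M$
$$\begin{aligned}
\langle\bar e^2\rangle-m(\mu+\tfrac1{32})&=O(1/L),\\
E[1_\Omega\,Q_a\bar e\,Q_a\bar f]&=O(N^2\delta),\\
\langle(E_a\bar e)^2\rangle&=\langle(E_ag_j)^2\rangle+\tfrac1{32}e^{-u_j}+O(N\delta).
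\end{aligned}\tag{13}$$
For every other $a$, all three left sides are $O(1/(\sigma L))$, which is small by (11). Replacing $\bar e,\bar f$ by $e_{k-1},f_{k-1}$ changes $\Gamma$ and the denominator of $R$ by $O(N^4\delta)$.

Since $z$ is good, some step with $a=b_i$, $i\notin J$, and $\gamma=0$ has
$$\Gamma\ge\Psi_0+c_1/L+\tfrac1{32}-O(N^4\delta).$$
The denominators of any two steps have ratio $1+O(1/N)$. So the chosen step has $\Gamma\ge\mu+\frac1{32}-O(1/N)$. By (4), its direction is near some $\{j\}$ with $j\notin J$. Since $\langle(E_ag_j)^2\rangle\le\langle g_j^2\rangle=\mu+O(1/L)$, we also have $u_j\le1$.

Thus, after a change of sign, $a\to b_j$, and $\langle(E_ag_j)^2\rangle=\Psi(b_j\cdot z)+o(1)$. Both of the steps compared now satisfy (13), so their denominators have ratio $1+O(1/(NL))$. Repeating the comparison gives
$$\Psi(b_j\cdot z)\ge\Psi_0+c_1/L-O(1/(NL))\ge\Psi_0 .$$

*The direction.* For every $k\ge1$ we now have $a\to b_j$, and we show that $u_j\to0$. Let $\lambda$ be the coefficient of $\pi_j$ in $f$. By (3), $e_k=\lambda Q_a\pi_j+F$, where
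$$F=Q_a(f-\lambda\pi_j)-(1-\gamma)Q_af_{k-1}.$$
The sequence $F$ is modulated by indices other than $j$. Since $F=Q_aF$, the Riemann–Lebesgue lemma gives $\langle FQ_a\pi_j\rangle=\langle F\pi_j\rangle=o(1)$.

Replace $(a,t)$ by $(b_j,b_j\cdot z)$, keeping $\alpha$ and $\beta$. This changes $F$ by $o(1)$ in norm, and changes $W$ on a set of probability $o(1)$. Squares of modulated sequences are uniformly integrable. So the denominator of $R$ changes by $o(1)$, while by (12) the numerator falls by $\lambda^2(1-e^{-u_j})/2+o(1)$. Minimality forces $u_j\to0$.

It follows from (3) that $f_k$ is $(J\cup\{j\})$-modulated. Moreover
$$r_k=Q_ar_{k-1}-\gamma Q_af_{k-1}+\rho_k,\qquad\rho_k=E_a\bar e-y_j,\tag{14}$$
with $r_0=0$, and (9) gives $|\rho_k(x)|\le2N\delta+o(1)(1+|x|)$.

*The remainder in norm.* We have $r_1=\rho_1$. For $k\ge2$ and each of the two sets $\Omega$, put
$$p=1_\Omega Q_ar_{k-1},\qquad v=1_\Omega Q_af_{k-1},\qquad\chi=(Q_a\bar e,v),$$
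where $(\,,)$ is the inner product of $L_2(P)$. The value of $\gamma$ on $\Omega$ minimizes $\|1_\Omega Q_a\bar e-p+\gamma v\|$ over $[0,1]$. So $\gamma\big(\chi-(p,v)+\gamma\|v\|^2\big)\le0$, and hence
$$\|p-\gamma v\|^2\le\|p\|^2-2\gamma\chi-\gamma^2\|v\|^2\le\|p\|^2+\chi^2/\|v\|^2 .$$
By Lemma 4(i), $|t|\le T+o(1)$, so $P(\Omega)$ is bounded below. The term $y_0$ in $f_{k-1}$ then gives $\|v\|\ge cN$. By (13), $|\chi|\le CN^2\delta+C\sqrt N\|r_{k-1}\|$. Adding over the two sets and using (14), we get
$$\|r_k\|\le(1+C/N)\|r_{k-1}\|+CN\delta .$$
As $k\le N$, this gives $\|r_k\|\le CN^2\delta\le N^3\delta$ and completes the induction. Since $\gamma\|v\|\le\|p\|+\|p-\gamma v\|$, it also gives $\gamma\le CN\delta$ for $k\ge2$.

*The remainder near the query.* Rewrite (14) as $r_k=(1-\gamma)Q_ar_{k-1}-\gamma Q_a\bar f+\rho_k$. Since $|\bar f|\le3N$, at every point
$$|r_k|\le\sum_{l=2}^k|E_{a_l}r_{l-1}|+CN^3\delta+o(1)(1+|x|).\tag{15}$$
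The $l$th summand is a function of $a_l\cdot x$ of norm at most $N^3\delta$.

If two directions make an angle $\vartheta$, the conditional density of one projection, given that the other equals $s$, is at most $e^{s^2/2}\phi/\sin\vartheta$. For $|x-z|<\varepsilon$ we have $|a_{k+1}\cdot x|\le T+\varepsilon+1$. Applying $E_{a_{k+1}}$ to (15) therefore gives $|E_{a_{k+1}}r_k(x)|\le CN^4\delta/\sigma$ for $1\le k<n$. Inserting this in (15) yields $|r_n(x)|\le CN^5\delta/\sigma\le1$, because $1/\sigma\le L$. Finally, Lemma 4(i) gives $g_i(z)\ge3/4$ for the chosen indices $i\ne0$. □

THEOREM 3. *There are $c>0$ and $n_0$, depending only on $w$ and $\varepsilon$, with the following property. For every $d\ge2$ and $n\ge n_0$ there is a finite convex combination $f$ of functions $\cos(\xi\cdot x)$ such that, for any measurable choice of local runs,*
$$E\,|f_n^Z(Z)-f(Z)|\ge c .$$
*If $n\le e^{cd}$, then $f$ can be chosen so that also*
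$$E\,|f_n^Z(Z+\zeta)-f(Z+\zeta)|\ge c .$$
*For the same $f$, the corresponding errors of the nonlocal algorithm are at most $2n^{-1/2}$ and $2e^{\varepsilon^2/2}n^{-1/2}$.*

PROOF. Let $N=\lceil n/\kappa\rceil$, and draw $b_0,\dots,b_N$ independently and uniformly from the sphere. Let $\xi\in\Xi_I$ and $\xi'\in\Xi_{I'}$ with $I\ne I'$, and say $j\in I\setminus I'$. Almost surely $\xi'\ne0$. As $b_j$ varies, $\xi$ runs over a sphere, which meets the line through $\xi'$ in at most two points. So almost surely no such pair is parallel, and the vectors are $\sigma$-separated for some $\sigma>0$. Fix such vectors and an admissible $L$ satisfying (11).

By Lemma 4(ii), the expected fraction of indices $i\ge1$ with $\Psi(b_i\cdot Z)\ge\Psi_0+c_1/L$ is at least $2\kappa$. So this fraction is at least $\kappa$, and $Z$ is good, with probability at least $\kappa$. Choose $K$ with $P(|Z|>K)\le\kappa/2$, and then take $M$ large in (10).

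Since $|g'|\le4/3$, Lemma 5 shows that for good $z$ with $|z|\le K$, and for $|x-z|<\varepsilon$,
$$f_n^z(x)-y_0(x)\ge\sum_{i\in J\setminus\{0\}}\Big(\frac12-\frac43L\,|b_i\cdot(x-z)|\Big)-1.\tag{16}$$
On the other hand, $\|f-y_0\|=O(\sqrt N)$. Taking $x=z$ gives
$$E|f_n^Z(Z)-f(Z)|\ge\frac\kappa2\Big(\frac{n-1}2-1\Big)-C\sqrt N\ge c'N$$
for $n\ge n_0$. Dividing $f$ by $9N/4$ makes it a convex combination of cosines, and divides every fit by the same number. This proves the first assertion.

For the second we need a separation independent of $N$. Two random unit vectors satisfy $|b\cdot b'|>1/6$ with probability at most $2e^{-d/72}$. So if $N+1\le e^{d/144}$ we can arrange that $|b_i\cdot b_l|\le1/6$ for all $i\ne l$. Any four of the vectors then have Gram matrix at least $\frac12I$. For $\xi,\xi'$ as above, both lengths lie in $[2^{-1/2},4]$, and $\xi$ is at distance at least $2^{-1/2}$ from the line through $\xi'$. Their angle therefore has sine at least $1/(4\sqrt2)$. A line within $\sigma$ of both would make this sine at most $2\sqrt2\,\sigma$. Hence the vectors are $\sigma$-separated with $\sigma=1/20$.

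Now (11) has an admissible solution $L=O(\sqrt{\log N})$. For $n_0\le n\le e^{cd}$ with $c$ small, we have both $N+1\le e^{d/144}$ and $L\varepsilon\le\sqrt d/8$. Since $E|b_i\cdot\zeta|\le\varepsilon/\sqrt d$, each summand of (16) has mean at least $1/3$ over $x=z+\zeta$. By (6), $E|(f-y_0)(Z+\zeta)|=O(\sqrt N)$, and we conclude as before.

The last assertion follows from (1) and (6) with $B=1$. □

The chosen step was compared only with steps in the directions $b_i$. So Theorem 3 remains true if the algorithm is given the true directions of the target and searches only among them. The proofs of all three theorems also apply to the pure local algorithm of [8], in which $\alpha=\beta=0$.

**6. Conclusions.** For Gaussian predictors and every $0<w<1$ and $\varepsilon>0$, the bound (2) has no counterpart at the query. In the $\varepsilon$-ball, (2) and the Cauchy–Schwarz inequality bound the mean error by $e^{Cd\log d}Bn^{-1/2}$. The number of steps after which a small fixed error in the ball is guaranteed, for $B=1$, therefore lies between $e^{cd}$ and $e^{Cd\log d}$. For the nonlocal algorithm it does not depend on $d$.

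The target in Theorem 3 depends on $n$ and is highly oscillatory. We do not know whether a single target in the convex hull can make $f_n^Z(Z)$ diverge. Nor do we know how long the failure can last for uniformly Lipschitz profiles, or when the algorithm is restricted to sigmoidal units. It is also open whether some query-dependent greedy rule keeps the dimension-free rate at the query and improves on it when the target has a simpler local expansion.
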